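# Sharp Approximation Rates for Adaptive Basis Layers, With or Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive basis layer reduces a curve to a few inner products with functions that are themselves small neural networks. Yao, Mueller and Wang proved that this architecture approximates every continuous function of finitely many linear scores, but gave no bound on its size. Later bounds require smooth index functions. We show that smoothness is unnecessary, and we determine the worst-case error of a ReLU architecture with $W$ parameters up to constant factors. A score with an arbitrary square-integrable index function has root mean squared error of order $W^{-1/2}$ for curves bounded in $L^2$, and $W^{-1}$ for uniformly bounded curves. If the index function has smoothness $b>0$ and the covariance eigenvalues decay with exponent $a$, the order is $W^{-a-2b}$, whereas approximating the index function in norm gives only $W^{-2b}$. The lower bounds allow any depth and any number of basis nodes.

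## 1. Introduction

A neural network that predicts a response from a random curve $X(t)$, $t\in[0,1]$, must first turn the curve into finitely many numbers. The Adaptive Functional Neural Network (AdaFNN) of Yao et al. (2021) uses scores $\langle\beta_i,X\rangle=\int_0^1\beta_i(t)X(t)\,dt$. Each $\beta_i$ is a trainable *micro network* with input $t$, and a further network, the *head*, maps the scores to a prediction.

The main theorem of that paper (its Theorem 1) concerns targets

$$\mathcal T(f)=h\big(\langle\gamma_1,f\rangle,\dots,\langle\gamma_q,f\rangle\big),\tag{1}$$

with a continuous link $h$ and index functions $\gamma_i\in L^2[0,1]$. It says that a large enough AdaFNN approximates $\mathcal T$ uniformly over continuous functions in the unit ball of $L^2$, and hence in probability for any continuous process. The proof makes $\|\beta_i-\gamma_i\|_2$ small. No fixed network size can do this for all $\gamma_i$ in the unit ball, so a quantitative version would seem to require smoothness.

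In this paper we show that it does not. A micro network can reproduce the score $\langle\gamma,X\rangle$ while being far from $\gamma$ in norm. Our main contribution is the exact order of the worst-case error with $W$ parameters. For links of Hölder smoothness $s$ it is

$$W^{-2s/q}+W^{-\rho\min(s,1)},\qquad
\rho=\begin{cases}a+2b,& b>0,\\[2pt] \min\Big\{a,\ \dfrac{\max(a,1+\kappa)}2\Big\},& b=0.\end{cases}\tag{2}$$

Here $b$ is the Sobolev smoothness of the index functions, $a$ measures the decay of the covariance eigenvalues, and $\kappa$ measures the integrability of $t\mapsto\mathbb E X(t)^2$. The values $(a,b,\kappa)=(1,0,0)$ impose only a normalization. The eigenfunctions need not be smooth or aligned with the index functions, and there is no logarithmic gap between the upper and lower bounds.

For merely continuous links, we obtain the approximation in probability of Yao et al. with a size that is uniform over the index functions and the law of $X$. We also replace their assumption of accurate numerical integration by an explicit bound on a finite grid.

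## 2. Related Work

### 2.1 Approximation of Index Functions in Norm

Lin et al. (2026) derive rates for AdaFNN within fitted Q-iteration. In our notation, their complexity exponent contains $\max(q/s,1/b)$ with $b>0$. Zhu et al. (2026) treat a single Hölder index function by a spline expansion followed by a deep network. The optimal ReLU rates on Sobolev classes are due to Yarotsky (2018) and Siegel (2023a). Inserting them into the proof of Yao et al. gives

$$W^{-2s/q}+W^{-2b\min(s,1)},$$

which is the strongest earlier benchmark we know for (1). Rates for other classes of functionals appear in Shi et al. (2024), Zhou et al. (2024) and Jiao & McKeague (2026).

**Drawbacks.** The benchmark says nothing at $b=0$. For $b>0$, formula (2) raises its exponent $2b$ by at least one for every process bounded in $L^2$.

### 2.2 Sampling and Weak Norms

Maurey's sampling argument (Pisier, 1981) approximates an integral by $n$ point evaluations with error $n^{-1/2}$. Kernel quadrature (Bach, 2017) and multilevel Monte Carlo approximation (Wasilkowski & Woźniakowski, 2007; Krieg, 2019) gain from spectral decay. Our Lemmas 1 and 2 adapt these ideas, and we do not claim the resulting exponent $a/2$ as new. A recent preprint (arXiv:2612.08525) approximates $L^p$ functions by narrow ReLU networks in negative Sobolev norms.

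**Drawbacks.** Sampling spends parameters on every node, so $W$ parameters buy only $O(W)$ nodes. Negative Sobolev norms are relevant only when the input curves are smooth.

### 2.3 Tables Inside of a Network

Bit extraction (Bartlett et al., 1998) lets a deep network of size $W$ store about $W^2$ bits. We use the version in Siegel (2023a). Vardi et al. (2022) extend the technique to separated points at a logarithmic cost, while Sontag (1997) and Siegel (2023b) show that it fails at arbitrary points. Our third lower bound adapts the adjacent-pairs argument of Siegel (2023b) to average error and functional inputs. We also use tent-map compositions (Telgarsky, 2016), CountSketch (Charikar et al., 2004), four-wise independent hashing (Wegman & Carter, 1981; Alon et al., 1999) and sign counting (Goldberg & Jerrum, 1995).

## 3. Methodology

A *network* is a finite directed acyclic graph. Each non-input node, including the output, applies the ReLU or the identity to an affine function of its parents. Skip connections are thus allowed, as in Yao et al. The *size* is the number of weights and biases, whose values are unrestricted. An AdaFNN is a map

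$$\widehat{\mathcal T}(f)=\mathrm{nn}\big(\langle\beta_1,f\rangle,\dots,\langle\beta_d,f\rangle\big),$$

where $d$ is arbitrary and $\mathrm{nn},\beta_1,\dots,\beta_d$ are networks. Its size is the sum of their sizes. Integrals are exact except in Theorem 3.

Our micro network has three components.

**Folding.** We compose $R$ randomly shifted tent maps. A random level has $2^R$ preimages, and averaging over them has the same variance as averaging over $2^R$ independent uniform points. A network of size $O(R)$ places a spike at each preimage and computes its address.

**Hashing.** The addresses are hashed into $O(W^2)$ buckets. The height of a spike is a hashed sign times a multiple of an integer stored in its bucket. Bit extraction stores all these integers with $O(W)$ parameters.

**Correction.** The error left in the leading covariance directions is passed to a table of half the length, and so on. This changes the total size by only a constant factor.

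To our knowledge, the folding quadrature and its combination with hashed tables are new.

## 4. Theoretical Analysis

Let $X$ have continuous paths and $\mathbb E\|X\|_2^2<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the uncentered covariance kernel $\mathbb E[X(t)X(t')]$, and put $v(t)=\mathbb EX(t)^2$. For $a\ge1$ and $\kappa\ge0$, consider the conditions

(i) $\sum_{j\ge k}\lambda_j\le k^{1-a}$ for all integers $k\ge1$;

(ii) $\int_{\{v>2^r\}}v(t)\,dt\le r^{-\kappa}$ for all $r\ge1$.

For $(a,\kappa)=(1,0)$ they say only that $\mathbb E\|X\|_2^2\le1$. After rescaling $X$, condition (i) follows from $\lambda_j=O(j^{-a})$ when $a>1$, and (ii) follows from $\int v\log^\kappa(e+v)<\infty$. If $v\le1$, then (ii) holds for every $\kappa$.

Write $H^b$ for the $L^2$ Sobolev space on $[0,1]$, with $H^0=L^2$ and $\|\cdot\|_2\le\|\cdot\|_{H^b}$. The exponent $\rho$ is given by (2). Constants $c,C$ depend at most on $a,b,\kappa,q,s$.

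**Theorem 1 (One basis node).** *Assume (i) and (ii), and let $\gamma\in H^b$ with $b\ge0$. For every integer $W\ge1$ there is a network $\beta$ of size at most $CW$ such that*

$$\big(\mathbb E\langle\beta-\gamma,X\rangle^2\big)^{1/2}\le C\|\gamma\|_{H^b}W^{-\rho}.$$

*A network of this size with one hidden layer attains $C\|\gamma\|_2W^{-a/2}$.*

For $s=k+\mu$, with $k\ge0$ an integer and $0<\mu\le1$, let $\mathcal C^s$ consist of the functions on $[-1,1]^q$ whose derivatives of order at most $k$ are bounded by 1 and whose derivatives of order $k$ are $\mu$-Hölder with constant 1. Put $\bar s=\min(s,1)$. The set

$$\mathcal B_X=\{\mathbb E[\zeta X]:\ \mathbb E\zeta^2\le1\}$$

is the unit ball of the reproducing kernel Hilbert space of $X$, viewed in $L^2$. We measure the error in two ways:

$$\mathrm{err}_2=\big(\mathbb E|\widehat{\mathcal T}(X)-\mathcal T(X)|^2\big)^{1/2},\qquad \mathrm{err}_\infty=\sup_{f\in\mathcal B_X}|\widehat{\mathcal T}(f)-\mathcal T(f)|.$$

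**Theorem 2 (Sharp rate of the network).** *Fix $a\ge1$, $b,\kappa\ge0$, $s>0$ and $q\ge1$. For $p\in\{2,\infty\}$ and all sufficiently large $W$,*

$$\sup_{X,\mathcal T}\ \inf_{\mathrm{size}(\widehat{\mathcal T})\le W}\mathrm{err}_p\ \asymp\ W^{-2s/q}+W^{-\rho\bar s}.$$

*The supremum is over continuous processes satisfying (i), (ii) and $\|X\|_2\le1$ almost surely, and over targets (1) with $h\in\mathcal C^s$ and $\|\gamma_i\|_{H^b}\le1$. For each $X$ and $\mathcal T$, a single AdaFNN with $q$ basis nodes attains both upper bounds.*

**Remark 1.** The case $b=0$ has three regimes.

| Range | Exponent $\rho$ |
|---|---|
| $\kappa\le a-1$ | $a/2$, attained by micro networks with one hidden layer |
| $a-1<\kappa<2a-1$ | $(1+\kappa)/2$ |
| $\kappa\ge2a-1$ | $a$ |

The lower bound with exponent $a+2b$, and the one for the link, use only processes with $\sup_t|X(t)|\le1$. Thus for Lipschitz links and arbitrary index functions of norm at most 1, the size needed for error $\epsilon$ has exact order $\epsilon^{-q/2}+\epsilon^{-2}$ under $\|X\|_2\le1$. Under $\sup_t|X(t)|\le1$ it has exact order $\epsilon^{-q/2}+\epsilon^{-1}$.

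**Remark 2.** At $b=0$ one cannot replace $\mathcal B_X$ by the whole unit ball. Take $\mathcal T=\langle\gamma,\cdot\rangle$ with $\gamma(t)=\sqrt2\sin(2\pi kt)$. The micro networks of an AdaFNN of size $W$ are affine on a common partition into at most $2^W$ intervals. The projection $\Pi\gamma$ onto their span therefore tends to zero as $k\to\infty$, uniformly over the networks. The inputs $\pm(\gamma-\Pi\gamma)$ receive the same prediction, while their targets tend to $\pm1$.

Next we return to arbitrary continuous links.

**Corollary 1 (Consistency with a uniform size).** *Let $h:\mathbb R^q\to\mathbb R$ be continuous, $L>0$ and $0<\delta<1$. Choose $\eta\in(0,L]$ so that $|h(y)-h(y')|<\delta/2$ for $y,y'\in[-L,L]^q$ with $|y-y'|\le\eta$. Put $N=qL^2/(\delta\eta^2)$. There is a head, depending only on $h,L,\delta$, with the following property.*

*Whenever $\|\gamma_i\|_2\le1$ and $X$ is a continuous process with $\mathbb P(\|X\|_2>L)<\delta/2$, there are $q$ micro networks, each of size at most $CN$, for which*

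$$\mathbb P\big(|\widehat{\mathcal T}(X)-\mathcal T(X)|<\delta\big)>1-\delta.$$

*If $\mathbb P(\sup_t|X(t)|>L)<\delta/2$, size $C\sqrt N$ suffices. The constant $C$ is absolute.*

In practice the scores are computed by the trapezoidal rule at $t_j=(j-1)/J$, $1\le j\le J+1$. For a fixed network and a continuous curve they converge to the exact scores as $J\to\infty$. For a bound at finite $J$, let $X_J(t)$ be the value of $X$ at the grid point nearest to $t$, and put $\Delta_J=(\mathbb E\|X-X_J\|_2^2)^{1/2}$.

**Theorem 3 (Finite grid).** *Assume (i), $\|X\|_2\le1$ almost surely, $h\in\mathcal C^s$ and $\|\gamma_i\|_2\le1$. For all integers $W\ge1$ and $1\le J\le2^W$, an AdaFNN of size at most $CW$ that uses the trapezoidal rule satisfies*

$$\mathrm{err}_2\le C\big(W^{-2s/q}+W^{-a\bar s}+\Delta_J^{\bar s}\big).$$

## 5. Conclusion

The size of an adaptive basis layer can be bounded without any regularity of the index functions. When regularity is present, its exponent adds to that of the covariance spectrum. Theorem 2 gives the exact worst-case order in both situations.

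These results concern expressive power. The weights depend on the target and on the law of $X$, and they may be very large or require high precision. We make no claim that gradient descent finds them. The lower bounds are for exact integration, and their hard instances depend on $W$.

## References

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 1999.

Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *Theor. Comput. Sci.*, 312, 2004.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

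Jiao, S. and McKeague, I. W. Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210, 2026.

Krieg, D. Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.*, 49, 2019.

Lin, G., Miao, R., and Zhang, X. Finite-sample theory for fitted Q-iteration when actions are functions. arXiv:2609.36390, 2026.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

*Quantitative universal approximation and statistical estimation with narrow ReLU networks.* arXiv:2612.08525, 2026.

Shi, Z., Fan, J., Song, L., Zhou, D.-X., and Suykens, J. Nonlinear functional regression by functional deep neural network with kernel embedding. arXiv:2401.02890, 2024.

Siegel, J. W. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 24, 2023a. arXiv:2211.14400.

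Siegel, J. W. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023b.

Sontag, E. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9, 1997.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

Vardi, G., Yehudai, G., and Shamir, O. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

Wasilkowski, G. and Woźniakowski, H. The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.*, 76, 2007.

Wegman, M. and Carter, J. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22, 1981.

Yao, J., Mueller, J., and Wang, J.-L. Deep learning for functional data analysis with adaptive basis layers. *ICML*, 2021. arXiv:2106.10414.

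Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

Zhou, T.-Y., Suh, N., Cheng, G., and Huo, X. Neural operators for nonlinear functionals on RKHS. arXiv:2403.12187, 2024.

Zhu, X., Li, Y., Ma, S., and Wu, M. Sparse Bayesian deep functional learning with structured region selection. *ICML*, 2026. arXiv:2602.20651.

---

# Supplementary Materials

We use three published results.

**(F1)** (Siegel, 2023a, Theorem 1.) Let $r>0$, $1\le p,p_0\le\infty$ and $1/p_0-1/p<r/k$. For every $f$ in the Sobolev space of order $r$ over $L^{p_0}([0,1]^k)$ and every $W\ge1$, a network of size at most $CW$ approximates $f$ in $L^p$ within $CW^{-2r/k}$ times its Sobolev norm. Here $C=C(r,p,p_0,k)$. The case $p=p_0=\infty$ covers Hölder classes.

**(F2)** (Siegel, 2023a, Section 3.) If $z\in\mathbb Z^n$ and $\|z\|_1\le4n$, some network $G$ of size at most $C\sqrt n$ satisfies $G(j)=z_j$ for $j=1,\dots,n$.

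**(F3)** (Warren, 1968; Goldberg & Jerrum, 1995.) Any $k\ge1$ polynomials of degree at most $D\ge1$ in $W$ real variables realize at most $(8eDk)^W$ sign vectors in $\{-1,0,1\}^k$.

We often apply Markov's inequality as follows. If three nonnegative random variables have means at most $\mu_1,\mu_2,\mu_3$, then with probability at least $1/4$ they are simultaneously at most $4\mu_1,4\mu_2,4\mu_3$.

## A. Proof of Theorem 1

Define $Au=\langle u,X\rangle$, mapping $L^2[0,1]$ into the separable Hilbert space of square-integrable functions of $X$. This operator is Hilbert–Schmidt (HS), with singular values $\sqrt{\lambda_j}$. We must bound $\|A(\gamma-\beta)\|$. In this section, expectations refer to auxiliary randomness.

Every HS operator $B$ on $L^2[0,1]$ has a representation $Bu=\int u(t)x_B(t)\,dt$ with $\int\|x_B\|^2=\|B\|_{\rm HS}^2$. In particular $x_A(t)=X(t)$ and $\|x_A(t)\|^2=v(t)$ almost everywhere. We fix Borel representatives of all functions. Almost every $t$ is a Lebesgue point of $x_B$.

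For an HS operator $B$ between Hilbert spaces, let $P_\ell$ project onto its leading $2^\ell-1$ right singular vectors, or onto all of them if there are fewer. By the singular value decomposition,

$$\tau_\ell(B):=\|B(I-P_\ell)\|_{\rm HS}=\min_Q\|(I-Q)B\|_{\rm HS},$$

where $Q$ ranges over orthogonal projections of rank less than $2^\ell$. Put

$$\theta=2^{-\lceil a\rceil-1},\qquad K=16\theta^{-2},\qquad D_M(B)=\sum_{\ell=0}^M\theta^{M-\ell}2^{-\ell/2}\tau_\ell(B).$$

Condition (i) gives $2^{-\ell/2}\tau_\ell(A)\le2^{-a\ell/2}$, so

$$D_M(A)\le2\cdot2^{-aM/2}.\tag{3}$$

Suppose that a random operator $\tilde B$, with the same target space as $B$, satisfies $\mathbb E\|(I-Q)\tilde B\|_{\rm HS}^2=\|(I-Q)B\|_{\rm HS}^2$ for every fixed $Q$. Taking the optimal $Q$ for $B$ at each level and applying Jensen's inequality gives

$$\mathbb E D_M(\tilde B)\le D_M(B).\tag{4}$$

### A.1 Multilevel correction

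Call subsets $(\mathcal V_n)_{n\ge1}$ of a Hilbert space a *sampling family* if, for every $n$, every vector $u$ and any two HS operators $B_1,B_2$ on that space, some $w\in\mathcal V_n$ satisfies

$$\|B_i(u-w)\|\le4n^{-1/2}\|B_i\|_{\rm HS}\|u\|,\qquad i=1,2.\tag{5}$$

**Lemma 1.** *Given a sampling family, an HS operator $B$, a vector $u$ and $M\ge0$, there are $w_\ell\in\mathcal V_{K2^\ell}$ with $\|B(u-\sum_{\ell=0}^Mw_\ell)\|\le D_M(B)\|u\|$.*

*Proof.* Start from $u_M=u$. For $\ell=M,\dots,0$, obtain $w_\ell$ from (5) applied to $u_\ell$, with $n=K2^\ell$, $B_1=P_\ell$ and $B_2=B(I-P_\ell)$. Set $u_{\ell-1}=P_\ell(u_\ell-w_\ell)$. Since $\|P_\ell\|_{\rm HS}\le2^{\ell/2}$,

$$\|u_{\ell-1}\|\le\theta\|u_\ell\|,\qquad \|B(I-P_\ell)(u_\ell-w_\ell)\|\le2^{-\ell/2}\tau_\ell(B)\|u_\ell\|.$$

As $P_0=0$, we have $u_{-1}=0$. Telescoping gives $u-\sum w_\ell=\sum(I-P_\ell)(u_\ell-w_\ell)$. Now apply $B$ and use $\|u_\ell\|\le\theta^{M-\ell}\|u\|$. ∎

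**Lemma 2.** *Linear combinations of $n$ tent functions form a sampling family in $L^2[0,1]$. For a single operator $B$, the norm $\|B\|_{\rm HS}$ in (5) can be replaced by $(\int_{\{u\ne0\}}\|x_B\|^2)^{1/2}$.*

*Proof.* Assume $u\ne0$ and draw $t_1,\dots,t_n$ independently from the density $u^2/\|u\|^2$. The vector

$$\frac{\|u\|^2}{n}\sum_{k=1}^n\frac{x_{B_i}(t_k)}{u(t_k)}$$

has mean $B_iu$ and mean squared error at most $n^{-1}\|u\|^2\int_{\{u\ne0\}}\|x_{B_i}\|^2$. Choose a realization for which both squared errors are at most four times their bounds and all $t_k$ are interior Lebesgue points of both kernels. Replace each point evaluation by integration against a narrow tent of integral one. As the widths tend to zero, the integrals converge to the point values. This gives (5), which is trivial if $B_i=0$.

The same argument gives the second assertion when the integral in it is positive. When that integral vanishes, $Bu=0$ and we take $w=0$. ∎

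A tent needs three ReLU units. Lemmas 1 and 2 and (3), with $W\le2^M<2W$, give a network with one hidden layer and size at most $CW$ such that

$$\|A(\gamma-\beta)\|\le2W^{-a/2}\|\gamma\|_2.\tag{6}$$

### A.2 Hashed tables

For $w\in\mathbb R^m$, $m\ge2$, let $\operatorname{cost}(w)$ be the least size of a network $G$ with $G(j)=w_j$ for $j=1,\dots,m$.

Let $\alpha_0,\dots,\alpha_3$ be independent and uniform on $[0,1]$, and let $Z_j$ be the fractional part of $\sum_{r=0}^3\alpha_rj^r$. Any four of the $Z_j$ are independent and uniform. Indeed, for distinct $j_1,\dots,j_4$ and a nonzero $k\in\mathbb Z^4$, invertibility of the Vandermonde matrix makes one of the integers $\sum_lk_lj_l^r$ nonzero. Hence $\mathbb E\exp(2\pi\mathrm i\sum_lk_lZ_{j_l})=0$.

Put $\nu_j=1+\lfloor nZ_j\rfloor$ and $\sigma_j=(-1)^{\lfloor2nZ_j\rfloor}$. The pairs $(\nu_j,\sigma_j)$ are four-wise independent and uniform on $\{1,\dots,n\}\times\{\pm1\}$. Define $S:\mathbb R^m\to\mathbb R^n$ by $(S^\top z)_j=\sigma_jz_{\nu_j}$. Then $\mathbb ES^\top S=I$. For $x,u\in\mathbb R^m$,

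$$\langle x,(S^\top S-I)u\rangle=\sum_{i<j}(x_iu_j+x_ju_i)\sigma_i\sigma_j1\{\nu_i=\nu_j\}.$$

The summands are orthogonal, so the second moment is at most $2\|x\|^2\|u\|^2/n$. Summing over the rows of an operator $B$ on $\mathbb R^m$, we obtain

$$\mathbb E\|Su\|^2=\|u\|^2,\qquad \mathbb E\|BS^\top\|_{\rm HS}^2=\|B\|_{\rm HS}^2,\qquad \mathbb E\|B(S^\top S-I)u\|^2\le\tfrac2n\|B\|_{\rm HS}^2\|u\|^2.\tag{7}$$

Every realization of $S$ satisfies

$$\operatorname{cost}(S^\top z)\le\operatorname{cost}(z)+C\log(mn).\tag{8}$$

To see this, note that on a finite set of inputs a threshold gate coincides with a sufficiently steep ramp made of two ReLUs. Successive comparisons and subtractions therefore give the integer part of a number in $[0,2^k)$, and its binary digits, with size $O(k)$. The product of a bit $e$ and a number $y\in[-L,L]$ equals $(y+L(e-1))_+-(-y+L(e-1))_+$. Binary multiplication thus gives $j^2$ and $j^3$ with size $O(\log m)$. We then compute $Z_j,\nu_j,\sigma_j$, evaluate the network for $z$ at $\nu_j$, and apply the sign.

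**Lemma 3.** *For a suitable absolute constant $C$, the sets $\{w\in\mathbb R^m:\operatorname{cost}(w)\le C(\sqrt n+\log m)\}$ form a sampling family.*

*Proof.* Let $u\ne0$ and $\delta=\|u\|/\sqrt n$. Given $S$, round each coordinate of $Su/\delta$ to an adjacent integer, independently and without bias. Call the result $z$, and put $w=\delta S^\top z$. The rounding errors have conditional mean zero and variance at most $1/4$. By (7),

$$\mathbb E\|B_i(w-u)\|^2\le\Big(\frac2n+\frac1{4n}\Big)\|B_i\|_{\rm HS}^2\|u\|^2.$$

Rounding never reverses a sign, so $\mathbb E\|z\|_1=\mathbb E\|Su\|_1/\delta\le n$. By Markov's inequality, some realization satisfies (5) and $\|z\|_1\le4n$. Its cost is bounded by (F2) and (8). ∎

**Lemma 4.** *For every operator $B$ from $\mathbb R^m$ into a Hilbert space, every $u\in\mathbb R^m$ and every $M\ge0$, some $w\in\mathbb R^m$ satisfies*

$$\operatorname{cost}(w)\le C(2^{M/2}+\log m),\qquad\|B(u-w)\|\le20D_M(B)\|u\|.$$

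*Proof.* We first shorten the addresses, so that the cost $\log m$ is paid only once. Draw $S$ with $n_0=\theta^{-2M-2}$ rows. Since $D_M(B)\ge\theta^M\|B\|_{\rm HS}$, equations (4) and (7) and Markov's inequality give a realization with

$$\|B(S^\top S-I)u\|\le4D_M(B)\|u\|,\qquad\|Su\|\le4\|u\|,\qquad D_M(BS^\top)\le4D_M(B).$$

Apply Lemmas 1 and 3 in $\mathbb R^{n_0}$ to $BS^\top$ and $Su$. They give $w'$ with $\|BS^\top(Su-w')\|\le16D_M(B)\|u\|$ and

$$\operatorname{cost}(w')\le C\sum_{\ell=0}^M(2^{\ell/2}+M+1)\le C2^{M/2}.$$

Take $w=S^\top w'$ and use (8). ∎

### A.3 Random folding

For $\xi\in[0,1]$, define $\Lambda_\xi:[0,1]\to[0,1]$ by $\Lambda_\xi(t)=2\operatorname{dist}(t-\xi,\mathbb Z)$. It is continuous and has at most three affine pieces, with slopes $\pm2$. Let $Y,\xi_1,\dots,\xi_R$ be independent and uniform on $[0,1]$, and put

$$\Phi=\Lambda_{\xi_1}\circ\cdots\circ\Lambda_{\xi_R},\qquad m=2^R.$$

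Form a binary tree with root $Y$. A point $y$ in generation $i-1$ has the two children $\xi_i\pm y/2$, taken modulo 1. Let $t_1,\dots,t_m$ be generation $R$, numbered by reading the sequence of signs in binary.

**Lemma 5.** *Each $t_j$ is uniform on $[0,1]$. For every square-integrable Hilbert-valued $f$,*

$$\mathbb E\Big\|\frac1m\sum_jf(t_j)-\int f\Big\|^2=\frac1m\int\Big\|f-\int f\Big\|^2.\tag{9}$$

*Almost surely the $t_j$ are distinct interior points, they make up $\Phi^{-1}(Y)$, and $|\Phi(t)-Y|=m|t-t_j|$ near $t_j$. In that case, networks of size $O(R)$ compute $\Phi$ and a function $\operatorname{ad}$ that equals $j$ near $t_j$ for every $j$.*

*Proof.* Uniformity follows from the last shift. For (9), we may assume $\int f=0$, and we use induction on $R$. The case $R=0$ is clear. With arguments taken modulo 1, put

$$f_\xi(y)=\tfrac12\big[f(\xi+y/2)+f(\xi-y/2)\big].$$

Then $\int_0^1 f_\xi=0$. The average of $f$ over generation $R$ equals the average of $f_{\xi_R}$ over generation $R-1$.

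If $\xi$ and $y$ are independent and uniform, then $\xi-y/2$ modulo 1 is uniform and independent of $y$. Adding $y$ shows that the two points $\xi\pm y/2$ modulo 1 are independent and uniform. Hence $\mathbb E\int\|f_\xi\|^2=\frac12\int\|f\|^2$. Applying the induction hypothesis conditionally on $\xi_R$ proves (9).

Almost surely every point of the tree lies in $(0,1)$. The children of $y$ are then exactly its two preimages under $\Lambda_{\xi_i}$, and neither is a breakpoint. This proves the assertions about $\Phi$.

The two children are distinguished by $1\{(t-\xi_i)\bmod1<1/2\}$. This function has at most two jumps in $(0,1)$, and no child is a jump point. Replace the jumps by steep ramps that avoid the children. Applying these functions to the intermediate values of $\Phi$ recovers the $R$ signs near each $t_j$, and an affine combination gives $j$. ∎

**Lemma 6.** *Assume (i). If $u\in L^2$ vanishes on $\{v>2^W\}$, some network $\beta$ of size at most $CW$ satisfies $\|A(u-\beta)\|\le CW^{-a}\|u\|_2$.*

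*Proof.* Assume $u\ne0$. Take $R=3W$, and choose $M$ with $W^2\le2^M<2W^2$. Define

$$\tilde u_j=m^{-1/2}u(t_j),\qquad\tilde Aw=m^{-1/2}\sum_jw_jx_A(t_j).$$

Since $\int u^2v\le2^W\|u\|_2^2$, equation (9) gives $\mathbb E\|\tilde A\tilde u-Au\|\le2^{-W}\|u\|_2$. Uniformity of the $t_j$ gives $\mathbb E\|\tilde u\|^2=\|u\|_2^2$, and it also gives the hypothesis of (4) for $\tilde A$. We may therefore fix a realization with

$$\|\tilde A\tilde u-Au\|\le4\cdot2^{-W}\|u\|_2,\qquad\|\tilde u\|\le4\|u\|_2,\qquad D_M(\tilde A)\le8W^{-a}.$$

We may also require that the almost sure conclusions of Lemma 5 hold and that every $t_j$ is a Lebesgue point of $x_A$. Lemma 4 provides a network $G$ of size at most $CW$ whose values $w_j=G(j)$ satisfy

$$\|\tilde Aw-Au\|\le CW^{-a}\|u\|_2.$$

It remains to realize $\tilde Aw$ as an integral. Let $\psi_\eta$ be the trapezoid function that equals 1 for $|y-Y|\le\eta$ and 0 for $|y-Y|\ge\eta+\eta^3$. With $L=\max_j|w_j|$, set

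$$\beta_\eta(t)=\frac{\sqrt m}{2\eta}\max\Big\{-L\psi_\eta(\Phi(t)),\ \min\big\{L\psi_\eta(\Phi(t)),\,G(\operatorname{ad}(t))\big\}\Big\}.$$

This is a network of size at most $CW$, whatever the value of $\eta$.

Outside any neighborhood of the $t_j$, the function $|\Phi-Y|$ is bounded away from zero. So for small $\eta$, the function $\beta_\eta$ equals $\sqrt m\,w_j/(2\eta)$ on $|t-t_j|\le\eta/m$. Elsewhere it vanishes, except on a set of measure $2\eta^3$ where it is bounded by $\sqrt mL/(2\eta)$. By Cauchy–Schwarz, that set contributes $O(\eta^{1/2})$ to $A\beta_\eta$ as $\eta\to0$. The Lebesgue point property now gives $A\beta_\eta\to\tilde Aw$. Take $\eta$ small. ∎

### A.4 Completion of the proof

Let $F=\{v>2^W\}$. Since $\int v\le1$, we have $\|A\|\le1$ and $|F|\le2^{-W}$.

*Case $b=0$.* Apply Lemma 6 to $\gamma1_{F^c}$, and apply the second assertion of Lemma 2 to $\gamma1_F$ with $n=W$. By (ii), the sum of the two networks has error at most

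$$C\big(W^{-a}+W^{-(1+\kappa)/2}\big)\|\gamma\|_2.$$

The better of this bound and (6) has exponent $\max\{a/2,\min(a,(1+\kappa)/2)\}=\rho$.

*Case $b>0$.* Fix $2<p<\infty$ with $1/2-1/p<b$. By (F1), some network $\beta_0$ of size at most $CW$ leaves a residual $u=\gamma-\beta_0$ with $\|u\|_p\le CW^{-2b}\|\gamma\|_{H^b}$. Hölder's inequality gives

$$\|A(u1_F)\|\le\|u1_F\|_2\le2^{-W(1/2-1/p)}\|u\|_p\le CW^{-a}\|u\|_p.$$

Add to $\beta_0$ the network that Lemma 6 gives for $u1_{F^c}$. The total error is at most $CW^{-a-2b}\|\gamma\|_{H^b}$. ∎

## B. Proof of Theorem 2

### B.1 Upper bound

Choose $\beta_1,\dots,\beta_q$ by Theorem 1. Let the head clip each score to $[-1,1]$ and then apply the network that (F1) gives for $h$. For $\|f\|_2\le1$, the true scores lie in $[-1,1]$, so clipping does not increase their errors. Hence

$$|\widehat{\mathcal T}(f)-\mathcal T(f)|\le CW^{-2s/q}+C\sum_i|\langle\beta_i-\gamma_i,f\rangle|^{\bar s}.\tag{10}$$

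Taking $f=X$ and using Jensen's inequality bounds $\mathrm{err}_2$. Every $f\in\mathcal B_X$ has the form $A^*\zeta$ with $\|\zeta\|\le1$. Thus $\|f\|_2\le1$ and $|\langle\beta_i-\gamma_i,f\rangle|\le\|A(\beta_i-\gamma_i)\|$, which bounds $\mathrm{err}_\infty$. Finally replace $W$ by $\lfloor W/C\rfloor$.

### B.2 Counting the patterns of an AdaFNN

The usual counting bound for ReLU networks does not apply directly, because a score integrates over breakpoints that move with the weights.

**Lemma 7.** *Let $m\ge2$. Fix at most $m$ continuous functions $f_k$, all affine between consecutive points of a common partition of $[0,1]$ with at most $m$ points. AdaFNNs of size at most $W$ realize at most $2^{CW(W+\log m)}$ patterns $(1\{\widehat{\mathcal T}(f_k)>0\})_k$.*

*Proof.* There are at most $(W+1)^{CW}$ architectures. Fix one, with parameter vector $\Theta$.

For each assignment of active or inactive states to the ReLU nodes of the micro networks, every pre-activation has the form $P(\Theta)t+Q(\Theta)$, with polynomials of degree at most $W$. List all these pairs $(P,Q)$, and add $(1,-y)$ for every partition point $y$, including 0 and 1. The list has at most $W2^W+m$ entries. Divide the parameter space into classes according to the signs of all $P$, $Q$ and $PQ'-P'Q$. By (F3), there are at most $2^{CW(W+\log m)}$ classes.

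Within one class, the order of the roots $-Q/P$ with $P\ne0$ is fixed, including ties. So is the sign of every $Pt+Q$ between consecutive roots. Induction along the graph shows that the true activation states on each such interval are fixed as well.

Each score $\langle\beta_i,f_k\rangle$ is therefore a fixed sum of integrals of quadratics in $t$ between such roots. Let $D(\Theta)$ be the product of $P^4$ over the listed pairs with $P\ne0$ on the class. Then $D>0$ on the class. Both $D$ and $D\cdot\langle\beta_i,f_k\rangle$ agree there with polynomials of degree at most $2^{CW}$.

For each $k$ and each assignment of states in the head, every pre-activation of the head, multiplied by $D$, is again a polynomial of degree at most $2^{CW}$. There are at most $mW2^W$ such polynomials, and their signs determine the pattern. A second application of (F3) finishes the proof. ∎

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Regard the output 0 as having negative sign. Lemma 7 then has the following consequence for a large enough constant $C_1$.

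**(H)** Given $N\ge C_1W^2$ continuous piecewise affine inputs with at most $3N$ common partition points, there are labels $\varepsilon\in\{\pm1\}^N$ such that every AdaFNN of size at most $W$ has the wrong sign on at least $N/4$ inputs.

### B.3 Lower bounds

Divide $[0,1]$ into $n$ equal cells. Let $e_j$ be the symmetric tent on cell $j$ with $\|e_j\|_2=1$, so that $\|e_j\|_\infty^2=3n$. Fix a nonnegative $\phi\in C_c^\infty(0,1)$, normalized so that $\phi_j(t)=\sqrt n\,\phi(nt-j+1)$ satisfies $\langle\phi_j,e_k\rangle=1\{j=k\}$. Then

$$\Big\|\sum_jy_j\phi_j\Big\|_{H^b}\le Cn^b\|y\|.\tag{11}$$

For integer $b$ this follows from the disjoint supports, and for other $b$ by interpolation.

Two observations will verify the assumptions. A process of rank at most $n$ with $\mathbb E\|X\|_2^2\le n^{1-a}$ satisfies (i). A process with $\sup_t|X(t)|\le1$ satisfies (ii).

**Step 1: the link.** Take $n=q$ and $\gamma_i=c_0\phi_i$, where $c_0\in(0,1]$ makes $\|\gamma_i\|_{H^b}\le1$. Put $c_1=(3q^a)^{-1/2}$ and $k=\lceil(C_1W^2)^{1/q}\rceil$. Let $z$ range over a grid of $N=k^q$ points in $[0,c_1/q]^q$ with spacing $c_1/(qk)$, and set $f_z=\sum_iz_ie_i$. The score vector of $f_z$ is $c_0z$.

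Choose labels by (H). A sum of disjoint smooth bumps gives $h\in\mathcal C^s$ with $h(c_0z)=ck^{-s}\varepsilon_z$. Every AdaFNN of size at most $W$ then errs by at least $ck^{-s}\asymp W^{-2s/q}$ on a quarter of the $f_z$.

For $\mathrm{err}_2$, let $X$ be uniform on the $f_z$. For $\mathrm{err}_\infty$, let $X$ be uniform on $c_1e_1,\dots,c_1e_q$. In the latter case $\mathcal B_X$ is the ball of radius $c_1/\sqrt q$ in their span, which contains every $f_z$. Both processes satisfy the assumptions.

**Step 2: the exponent $a+2b$.** Let $n=N$ be a power of two with $C_1W^2\le N<2C_1W^2$. Let $O$ be an orthogonal Hadamard matrix, with entries $\pm N^{-1/2}$. Put

$$\alpha=\tfrac12N^{(1-a)/2},\qquad f_k=\alpha\sum_jO_{kj}e_j,$$

and let $X$ be uniform on $f_1,\dots,f_N$. Then $\|X\|_2=\alpha$ and $\sup_t|X(t)|<1$, so the assumptions hold. Choose $\varepsilon$ by (H), and set

$$\gamma=cN^{-b-1/2}\sum_j(O^\top\varepsilon)_j\phi_j.$$

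By (11), $\|\gamma\|_{H^b}\le1$ for small $c$. Moreover $\langle\gamma,f_k\rangle=\frac c2N^{-b-a/2}\varepsilon_k$. The score thus has constant absolute value of order $W^{-a-2b}$. Every AdaFNN of size at most $W$ misses its sign with probability at least $1/4$.

**Step 3: the exponent $\max(a,1+\kappa)/2$ when $b=0$.** Let $N=2C_2W$ for a large integer $C_2$. Put $m=2^{3N}$, $n=2m$ and $\alpha^2=(4N)^{-\max(a-1,\kappa)}$. Say that $\widehat{\mathcal T}$ *separates* the pair $i\in\{1,\dots,m\}$ if

$$\widehat{\mathcal T}(\alpha e_{2i-1})>0\ge\widehat{\mathcal T}(\alpha e_{2i}).$$

We claim that an AdaFNN of size at most $W$ separates at most $2^{W+1}$ pairs. Put $\mu=\alpha\int e_1$ and $\Psi(t)=\mathrm{nn}(\mu\beta_1(t),\dots,\mu\beta_d(t))$. If all micro networks are affine on cell $j$, then $\widehat{\mathcal T}(\alpha e_j)$ is the value of $\Psi$ at the midpoint of that cell.

Each ReLU node at most doubles the number of intervals on which all preceding nodes are affine. Hence fewer than $2^{W+1}$ points cut $[0,1]$ into open intervals on which all micro networks are affine and $1\{\Psi>0\}$ is constant. The union of the two cells of a separated pair must contain one of these points in its interior. This proves the claim.

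A fixed network therefore separates at most a fraction $2^{-2N}$ of the pairs. Let $I$ be a uniformly random $N$-element subset of $\{1,\dots,m\}$. The probability that the network separates at least $N/2$ pairs of $I$ is at most

$$\binom N{N/2}(2^{-2N})^{N/2}\le2^{N-N^2}.$$

By Lemma 7, there are at most $2^{CWN}$ patterns on $\alpha e_1,\dots,\alpha e_{2m}$, with $C$ independent of $C_2$. For large $C_2$, a union bound gives a set $I$ in which every network separates fewer than $N/2$ pairs.

Let $X$ be uniform on the $2N$ functions $\alpha e_{2i-1},\alpha e_{2i}$ with $i\in I$, and put

$$\gamma=(2N)^{-1/2}\sum_{i\in I}(e_{2i-1}-e_{2i}).$$

Then $\|\gamma\|_2=1$ and $\|X\|_2=\alpha\le1$. Condition (i) holds because $\alpha^2\le(2N)^{1-a}$. Also $v\le3m\le2^{4N}$. The integral in (ii) therefore vanishes for $r\ge4N$, and it is at most $\alpha^2\le r^{-\kappa}$ for $r<4N$.

The score has constant absolute value $\alpha/\sqrt{2N}\asymp W^{-\max(a,1+\kappa)/2}$. Every AdaFNN of size at most $W$ misses its sign with probability at least $1/4$.

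**Step 4: both error criteria.** Use Step 2 or Step 3, whichever has exponent $\rho$, with $2W+1$ in place of $W$. We obtain admissible $X$ and $\gamma$ with $|\langle\gamma,X\rangle|=\eta\asymp W^{-\rho}$. Every AdaFNN of size at most $2W+1$ misses the sign with probability at least $1/4$.

Take $\gamma_1=\gamma$, let the other index functions be zero, and put $h(y)=\frac12\operatorname{sgn}(y_1)|y_1|^{\bar s}\in\mathcal C^s$. Then $\mathrm{err}_2\ge\eta^{\bar s}/4$.

For $\mathrm{err}_\infty$, consider any AdaFNN of size at most $W$. Replacing its head by a linear one gives size at most $2W+1$. Hence $A\gamma$ has distance at least $\eta/2$ from the span of $A\beta_1,\dots,A\beta_d$. Let $\zeta$ be the normalized component of $A\gamma$ orthogonal to this span, and put $f=A^*\zeta$. Then

$$\pm f\in\mathcal B_X,\qquad\langle\beta_i,f\rangle=0\ \text{ for all } i,\qquad\langle\gamma,f\rangle\ge\eta/2.$$

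Thus $\widehat{\mathcal T}(f)=\widehat{\mathcal T}(-f)$, whereas $\mathcal T(f)=-\mathcal T(-f)\ge\frac12(\eta/2)^{\bar s}$. This gives $\mathrm{err}_\infty\ge cW^{-\rho\bar s}$.

Together with Step 1, each worst-case error is at least a constant times the larger of the two terms in the theorem, and hence at least a constant times their sum. ∎

## C. Proof of Corollary 1

Let the head clip its inputs to $[-L,L]^q$ and approximate $h$ there within $\delta/2$. The process $X'=L^{-1}X1\{\|X\|_2\le L\}$ satisfies (i) and (ii) with $(a,\kappa)=(1,0)$, so $\rho=1/2$. Apply Theorem 1 to $X'$. By Markov's inequality,

$$\mathbb P\Big(\|X\|_2\le L,\ \sum_i\langle\beta_i-\gamma_i,X\rangle^2>\eta^2\Big)\le\frac{CqL^2}{\eta^2W^{2\rho}}.$$

This is at most $\delta/2$ once $W^{2\rho}\ge2CN$. Outside this event and $\{\|X\|_2>L\}$, the prediction error is less than $\delta$.

For the second assertion, use the indicator of $\{\sup_t|X(t)|\le L\}$ instead. The truncated process then satisfies the conditions with $(a,\kappa)=(1,1)$, so $\rho=1$. ∎

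## D. Proof of Theorem 3

We may assume $\Delta_J<\infty$. Let $I_j$ be the set of points of $[0,1]$ nearest to $t_j$. Its length $\omega_j$ is the trapezoidal weight, and $1/(2J)\le\omega_j\le1/J$. Define

$$A_Jf=\langle f,X_J\rangle,\qquad Uw=\sqrt J\sum_jw_j1_{I_j}\quad(w\in\mathbb R^{J+1}).$$

Then $\|A_J-A\|_{\rm HS}=\Delta_J$ and $\|U\|\le1$, so $\tau_\ell(A_JU)\le\tau_\ell(A)+\Delta_J$. For $W^2\le2^M<2W^2$, inequality (3) gives

$$D_M(A_JU)\le2W^{-a}+2\Delta_J.$$

For an index function $\gamma$, put $u_j=J^{-1/2}\omega_j^{-1}\int_{I_j}\gamma$. Then $\|u\|^2\le2$ and $A_JUu=A_J\gamma$. Since $J\le2^W$, Lemma 4 gives a network $G$ of size at most $CW$ whose values $w_j=G(j)$ satisfy

$$\|A_JUw-A\gamma\|\le\|A_JU(w-u)\|+\Delta_J\le C(W^{-a}+\Delta_J).$$

The micro network $\beta(t)=\sqrt J\,G(Jt+1)$ has trapezoidal score $\sum_j\omega_j\beta(t_j)X(t_j)=A_JUw$. Do this for each $\gamma_i$ and use the head from Section B.1. The argument for (10), applied to the trapezoidal scores, completes the proof. ∎
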